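# On the Critical Step Size of the Over-Relaxed Forward-Backward Method: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the forward-backward method with step size $r$ and relaxation $\alpha\in(1,2)$ for a solvable inclusion $0\in Ax+Bx$ in a Hilbert space, where $A$ is $\kappa$-inverse strongly monotone and $B$ is maximal monotone. The standard convergence condition is $r<2\kappa(2-\alpha)$. We prove that, when $B$ is a subdifferential, the critical step size for weak convergence has exact order $\kappa(2-\alpha)^{1/3}$ as $\alpha\to2$, whether or not $A$ is assumed to be a gradient. When only $A$ is assumed to be a gradient, the order remains $\kappa(2-\alpha)$. The full range $r<2\kappa/\alpha$ guarantees convergence exactly for $\alpha\le3/2$ if $B$ is a subdifferential, exactly for $\alpha\le1+1/\sqrt2$ if $A$ is a gradient, and at least for $\alpha\le9/5$ if both hold. Above the critical step size, some finite-dimensional problem has a nonconstant periodic orbit.

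## 1. Introduction

Many problems of nonlinear analysis ask for a point $x$ of a real Hilbert space $\mathscr H$ with
$$0\in Ax+Bx,\tag{1}$$
where $A$ is single-valued and $\kappa$-inverse strongly monotone ($\kappa$-ism) and $B$ is maximal monotone. We always assume that a solution exists. The relaxed forward-backward splitting is
$$x_{n+1}=(1-\alpha)x_n+\alpha T_rx_n,\qquad T_r=(I+rB)^{-1}(I-rA).\tag{2}$$

Jiao and Wang [1] studied how far $\alpha$ may exceed $1$. They worked in the range $\alpha\le4\kappa/(2\kappa+r)$ and applied the same conditions to variational inequalities and to gradient projection. The best general condition is $\alpha<2-r/(2\kappa)$, that is,
$$r<2\kappa(2-\alpha);\tag{3}$$
see [2, 3]. It rests on an averagedness constant that cannot be improved [4]. To our knowledge, (3) is also the best condition available for $\alpha>1$ in general variational inequalities and general convex minimization. For the gradient of a convex *quadratic* function, however, Condat, Kitahara, Contreras, and Hirabayashi [5] showed that every $\alpha<2$ is allowed when $r<\kappa$.

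We ask where convergence actually ends in these applications. For a class $X$ of problems (1) and $1<\alpha<2$, let $r_X(\alpha)$ be the supremum of those $r$ for which (2) converges weakly to a solution for every problem in $X$, in every Hilbert space, from every starting point. The example $A=I/\kappa$, $B=0$ gives $r_X(\alpha)\le2\kappa/\alpha$ for each class below. In the following table, $f$ is convex and differentiable, and $g$ is proper, convex, and lower semicontinuous.

| Class | Assumption | $r_X=2\kappa/\alpha$ | For all $\alpha$ close to $2$ |
|---|---|---|---|
| VI | $B=\partial g$ | iff $\alpha\le3/2$ | $3.17<r_X/(\kappa(2-\alpha)^{1/3})<3.39$ |
| MIN | $A=\nabla f$, $B=\partial g$ | if $\alpha\le9/5$ | $3.17<r_X/(\kappa(2-\alpha)^{1/3})<4.88$ |
| GR | $A=\nabla f$ | iff $\alpha\le1+1/\sqrt2$ | $7.99<r_X/(\kappa(2-\alpha))<8.26$ |

Thus (3) has the wrong order of magnitude in both applications considered in [1]. On the other hand, the result of [5] does not extend to nonquadratic functions for any step size, however small.

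Beyond (3), the iteration need not be nonexpansive, and we use the multipliers of O'Shea, Zames, and Falb [6, 7] instead. They were applied to optimization methods in [8]. Our continuation argument adapts that of Megretski and Rantzer [9]. The construction of periodic orbits follows the duality idea of Kharitenko and Scherer [10], who proved exactness of the multiplier test, over all dimensions, for a stable linear system with one nonlinearity. It also follows the polygonal cycles found for the heavy-ball method in [11]. A gain from subdifferential structure is known for Douglas-Rachford splitting [12, 13]. Our main contribution is the construction of multipliers for (2), together with obstructions of matching order.

Section 2 introduces the multipliers. Section 3 shows that they characterize $r_X$. Section 4 proves the statements in the table, and Section 5 treats projection and gradient methods.

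## 2. Preliminary and Notation

Replacing $(A,B,r)$ by $(\kappa A,\kappa B,r/\kappa)$, we assume $\kappa=1$ until Section 5. Thus
$$\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2.$$
The solution set is $\Omega=\operatorname{Fix}(T_r)$, and $T_r$ is nonexpansive for $r\le2$. Each class is preserved by $(A,B)\mapsto(tA,tB)$ for $0<t<1$. Hence, if a step size works for a whole class, so does every smaller one.

Throughout, $1<\alpha<2$, $\zeta=e^{i\theta}$, and
$$h=\alpha r,\qquad\varepsilon=\frac{2-\alpha}{\alpha},\qquad\nu=\frac1\alpha=\frac{1+\varepsilon}2,\qquad P(\zeta)=1+\nu(\zeta-1).$$
Since $\nu>1/2$, $P$ has no zero on the unit circle. We write $h_X=\alpha r_X(\alpha)$ and $h_0=2\alpha(2-\alpha)$.

The first lemma combines the demiclosedness principle with Opial's lemma.

**Lemma 1** (see [14]). *Let $T$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. If $x_n-Tx_n\to0$ and $\lim_n\|x_n-z\|$ exists for each $z\in\operatorname{Fix}(T)$, then $(x_n)$ converges weakly to a fixed point of $T$.*

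**Definition 2.** A *multiplier* is a function
$$M(\zeta)=m+\sum_{k\ne0}c_k(1-\zeta^k),\qquad m\ge0,\quad c_k\ge0,\quad\sum_kc_k<\infty.\tag{4}$$
A pair $(M_A,M_B)$ of multipliers is always *admissible* for MIN. It is admissible for VI if $M_A$ is real-valued, and for GR if $M_B$ is real-valued.

Equivalently, a multiplier is an absolutely convergent Fourier series with real coefficients, nonpositive except for the constant one, such that $M(1)\ge0$. The real part of a multiplier is a multiplier. We shall often use
$$2\sum_{k\text{ odd}}c_k\le M(-1).\tag{5}$$
Let $S$ be the shift $(Su)_n=u_{n+1}$ on $\ell^2=\ell^2(\mathbb Z;\mathscr H)$.

**Lemma 3** (cf. [6–8]). *Let $(A,B)\in X$ with $A0=0$ and $0\in B0$, and let $(M_A,M_B)$ be admissible for $X$. If $x,p,b\in\ell^2$, $a_n=Ax_n$, and $b_n\in Bp_n$, then*
$$\langle M_A(S)a,x-a\rangle+\langle M_B(S)b,p\rangle\ge0.\tag{6}$$

*Proof.* Let $(u,v)$ be $(x-a,a)$ or $(p,b)$. The points $(u_n,v_n)$ and $(0,0)$ form a monotone set. Hence $\langle v,u\rangle\ge0$ and $\langle v-S^kv,u-S^ku\rangle\ge0$. This settles the case of a real-valued multiplier.

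If $B=\partial g$, the points $(p_n,b_n)$ form a cyclically monotone set. If $A=\nabla f$, so do the points $(x_n-a_n,a_n)$. Indeed, the inequality
$$f(x_j)\ge f(x_n)+\langle a_n,x_j-x_n\rangle+\tfrac12\|a_j-a_n\|^2$$
(see [14]) reads $\varphi_j\ge\varphi_n+\langle v_n,u_j-u_n\rangle$ with $\varphi_n=f(x_n)-\frac12\|a_n\|^2$.

Apply cyclic monotonicity to longer and longer segments of each residue class modulo $k$. The term closing the cycle tends to zero, so
$$\langle v-S^kv,u\rangle=\sum_n\langle v_n,u_n-u_{n-k}\rangle\ge0.\qquad\square$$

For a pair of multipliers, put
$$N=M_B\overline P,\qquad\sigma=\operatorname{Re}[N(\zeta-1)]=\varepsilon(1-\cos\theta)\operatorname{Re}M_B-\sin\theta\operatorname{Im}M_B,\tag{7}$$
$$Q_h(\zeta,\xi)=\operatorname{Re}\Big[M_A(\xi-|\xi|^2)+M_B\overline P\Big(\frac{1-\zeta}h-\xi\Big)\Big].\tag{8}$$

**Definition 4.** An admissible pair other than $(0,0)$ is a *certificate for $h$* if $Q_h(\zeta,\xi)\le0$ for all $|\zeta|=1$ and $\xi\in\mathbb C$.

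Maximizing over $\xi$ shows that, at each $\zeta$, this condition means
$$\operatorname{Re}M_A\ge0,\qquad\sigma\ge0,\qquad h|M_A-N|^2\le4\sigma\operatorname{Re}M_A.\tag{9}$$
A certificate for $h$ is therefore one for every smaller value. At any given $\zeta\ne1$, the pair $(1,1)$ satisfies (9) exactly when $h\le h_0$, which corresponds to (3). At $\zeta=-1$, (9) gives
$$h\big(M_A(-1)+\varepsilon M_B(-1)\big)^2\le8\varepsilon M_A(-1)M_B(-1).\tag{10}$$

**Lemma 5.** *A certificate for $h>h_0$ satisfies $\operatorname{Re}M_A>0$ and $M_B\ne0$ at every $\zeta\ne1$. In particular, there is no certificate for $h>2$.*

*Proof.* Let $\omega\ne1$ lie on the unit circle. By (9), either of the equalities $\operatorname{Re}M_A(\omega)=0$ and $M_B(\omega)=0$ forces both multipliers to vanish at $\omega$. Suppose this happens. By (4), both are then invariant under $\zeta\mapsto\omega\zeta$.

A nonzero multiplier has finitely many zeros. We may therefore normalize the vectors $(M_A(\zeta_j),M_B(\zeta_j))$ along a sequence $\zeta_j\to1$ and obtain a limit $(u,v)\ne(0,0)$. By invariance, the values $(u,v)$ satisfy (9) at each of the points $1,\omega,\bar\omega$.

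At $1$ we get $u=v$. At $\omega$ we get $\operatorname{Re}u>0$, because $P(\omega)\ne1$. Conjugating the condition at $\bar\omega$ shows that $(\bar u,\bar u)$ also satisfies (9) at $\omega$. Since (8) is real-linear in the pair, $(1,1)$ satisfies (9) at $\omega$. This contradicts $h>h_0$. The last assertion now follows from (10). $\square$

**Lemma 6.** *If there is a certificate for some $h_1>h$, then some admissible pair satisfies $Q_h(\zeta,\xi)\le-c|1-\zeta|^2$ for all $\zeta,\xi$, with $c>0$.*

*Proof.* If $h_1\le h_0$, take $(1,1)$. Otherwise, let $(M_A,M_B)$ be a certificate for $h_1$, and note that $h<2$.

For GR and MIN, set $(M_A',M_B')=(1+\nu(1-\zeta),1)$. Then $M_A'-N'=O(\theta^2)$. For VI, set $(M_A',M_B')=(1,1+(1-\nu)(1-\zeta))$. Then $|M_A'-N'|^2\sim\theta^2$ and $\sigma'\sim\theta^2/2$. In both cases, $\sigma'\ge\varepsilon(1-\cos\theta)$ everywhere, and $Q_h'\le-c'|1-\zeta|^2$ on an open arc around $1$, with $c'>0$.

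The pair $(M_A,M_B)+t(M_A',M_B')$ has the required property on this arc for every $t>0$. Off the arc, $\operatorname{Re}M_A$ and $\sigma'$ are bounded away from zero. There, for suitable constants $K,K'$,
$$Q_h+tQ_h'\le\frac{(h_1/h)|M_A-N|^2+Kt^2}{4\operatorname{Re}M_A}-\frac{\sigma+t\sigma'}h\le K't^2-\frac{t\sigma'}h.$$
This is uniformly negative for small $t>0$. $\square$

## 3. Weak Convergence Theorem

As in [1], we allow computational errors:
$$x_{n+1}=(1-\alpha)x_n+\alpha T_rx_n+e_n,\qquad\sum_n\|e_n\|<\infty.\tag{11}$$

**Theorem 7.** *Suppose that $X$ has a certificate for some $h_1>\alpha r$. Then, for every problem in $X$, the sequence (11) converges weakly to a point of $\Omega$. Moreover, for $z\in\Omega$,*
$$\sum_{n\ge0}\|x_n-T_rx_n\|^2\le K\Big(\|x_0-z\|+\sum_{n\ge0}\|e_n\|\Big)^2,\tag{12}$$
*where $K$ depends only on $X$, $\alpha$, and $r$.*

*Proof.* Passing to $A(\cdot+z)-Az$ and $B(\cdot+z)+Az$, we may assume that $z=0$, $A0=0$, and $0\in B0$. By Lemma 5, $r<h<2$.

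Write $G=(1-\alpha)I+\alpha T_r$. For $p=T_rx$ and $d=x-p$, we have $d/r-Ax\in Bp$. Hence
$$\langle d,p\rangle\ge r\langle Ax,x-d\rangle\ge\frac r2\big(\langle Ax,x\rangle-\|d\|^2\big),$$
and so
$$\begin{aligned}\|Gx\|^2&=\|x\|^2-2\alpha\langle d,p\rangle-\alpha(2-\alpha)\|d\|^2\\&\le\|x\|^2-h\langle Ax,x\rangle+h\|d\|^2.\end{aligned}\tag{13}$$

*Step 1: the estimate for square-summable sequences.* Assume that $(x_n)\in\ell^2$. Put $x_n=0$ for $n<0$, $e_{-1}=x_0$, and $e_n=0$ for $n<-1$. Then (11) holds on $\mathbb Z$. Set
$$\rho=\sum_{n\in\mathbb Z}\|e_n\|,\qquad R=\sup_n\|x_n\|,$$
$$a_n=Ax_n,\qquad p_n=T_rx_n,\qquad d_n=x_n-p_n,\qquad b_n=d_n/r-a_n.$$
We have $b_n\in Bp_n$ and
$$p=P(S)x-\nu e,\qquad b=\frac{x-Sx}h-a+\frac eh.$$
Below, $K$ denotes various constants depending only on $X,\alpha,r$.

Apply (6) to the pair from Lemma 6. Since $M_B$ has summable coefficients, deleting $e$ from the last two expressions changes the left side of (6) by at most $K(\rho R+\rho^2)$.

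Now pass to the Fourier transform $\hat x=\sum x_n\zeta^{-n}$ in the complexified space. At each $\zeta$, write $\hat a=\xi\hat x+a^\perp$ with $a^\perp\perp\hat x$. By Parseval's identity, the expression without $e$ is the mean over the circle of
$$Q_h(\zeta,\xi)\|\hat x\|^2-\operatorname{Re}M_A\,\|a^\perp\|^2.$$
It is therefore at most $-c\|x-Sx\|^2$. Since $d=\nu(x-Sx+e)$, we obtain $\|d\|^2\le K(\rho R+\rho^2)$.

Summing (13), and using $\|x_{n+1}\|^2\le\|Gx_n\|^2+2R\|e_n\|$, gives
$$\|x_{n+1}\|^2+h\sum_{j\le n}\langle a_j,x_j\rangle\le h\|d\|^2+2\rho R.$$
Consequently $R\le K\rho$, and
$$\sup_n\|x_n\|^2+\sum_n\|d_n\|^2+\sum_n\langle Ax_n,x_n\rangle\le K\rho^2.\tag{14}$$

*Step 2: removal of the assumption.* For $0\le t\le1$, let $A_t=tA+(1-t)I/2$, and let $G_t$ be the corresponding iteration map. Then $(A_t,B)\in X$. Each $G_t$ fixes $0$ and is $3$-Lipschitz.

A firmly nonexpansive map $J$ with $J0=0$ satisfies $\|Jy-y/2\|\le\|y\|/2$. Applying this to $A$ and to $(I+rB)^{-1}$ gives
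$$\|G_tx-G_sx\|\le|t-s|\|x\|,\qquad\|G_0x\|\le\max\{\alpha-1,1-h/2\}\|x\|.$$
Call $t$ *good* if every orbit of $G_t$ is square-summable. Thus $0$ is good.

Fix $t_1<1$, and let $t\le t_1$ be good. Since $\langle A_tx,x\rangle\ge(1-t_1)\|x\|^2/2$, (14) yields
$$\sum_{n\ge0}\|G_t^nx\|^2\le K_1\|x\|^2,$$
with $K_1$ independent of $t$ and $x$. In particular, $\|G_t^nx\|^2\le K_1\|G_t^jx\|^2$ for $j\le n$. Summing over $j$ gives $(n+1)\|G_t^nx\|^2\le K_1^2\|x\|^2$.

Hence $\|G_t^mx\|\le\|x\|/2$ for an integer $m$ depending only on $K_1$. Also,
$$\|G_s^mx-G_t^mx\|\le m3^m|s-t|\|x\|,$$
so every $s\in[0,1]$ within $1/(4m3^m)$ of $t$ is good. Finitely many such steps reach $t_1$. Thus every $t<1$ is good.

The sequence (11) formed with $A_t$, $t<1$, now satisfies
$$\|x_{n+m}\|\le\tfrac12\|x_n\|+3^m\sum_{j=n}^{n+m-1}\|e_j\|.$$
It belongs to $\ell^2$, so (14) holds for it with $K$ independent of $t$. Letting $t\to1$ in finite partial sums proves (14) for $A$, and hence (12).

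*Step 3: convergence.* The sequence $(x_n)$ is bounded and $d_n\to0$. Inequality (13), translated to any $z\in\Omega$, bounds $\|x_{n+1}-z\|^2-\|x_n-z\|^2$ above by a summable sequence. Thus $\lim_n\|x_n-z\|$ exists, and Lemma 1 applies. $\square$

The absence of a certificate produces a counterexample.

**Theorem 8.** *Suppose that $X$ has no certificate for $h$. Then, for every $r$ sufficiently close or equal to $h/\alpha$, there is a finite-dimensional problem in $X$ on which (2) has a nonconstant periodic orbit. For VI and MIN, one may take $B$ to be the normal cone of a polytope containing $0$. For GR and MIN, one may take $f=\frac12\operatorname{dist}(\cdot,D)^2$, where $D$ is a polytope containing $0$.*

*Proof.* Fix $l\ge1$. Consider the $4l$ pairs $(1-\zeta^k,0)$ and $(0,1-\zeta^k)$, $0<|k|\le l$, taking real parts where admissibility requires it. For a $(2l+1)$st root of unity $\zeta\ne1$ and $\xi\in\mathbb C$, collect the values (8) of these pairs in a vector $V(\zeta,\xi)\in\mathbb R^{4l}$.

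We claim that, for some $l$, a convex combination of these vectors has all coordinates positive. Otherwise, separation gives, for each $l$, a convex combination of the $4l$ pairs whose function $Q_h^{(l)}$ is nonpositive at all $(2l+1)$st roots of unity. Along a subsequence, all Fourier coefficients of these combinations converge. By Fatou's lemma, the limits define an admissible pair. Its two constant coefficients add up to $1$, so it is not $(0,0)$.

Fix $\xi$ and a nonnegative trigonometric polynomial $F$. For large $l$, the degree of $FQ_h^{(l)}$ is less than $2l+1$. Its mean over the circle then equals its mean over the roots of unity, and is nonpositive. This mean depends on a fixed finite set of Fourier coefficients, so the inequality passes to the limit. As $F$ and $\xi$ are arbitrary, the limit is a certificate. This contradiction proves the claim.

Let $\sum_{j=1}^Jm_jV(\zeta_j,\xi_j)$ have positive coordinates, with all $m_j>0$. This remains true after a small change of $h$, so we may take $h=\alpha r$. Equip $\mathbb C^J$ with the real inner product $\operatorname{Re}\sum m_ju_j\bar v_j$. Put
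$$U=\operatorname{diag}(\zeta_j),\qquad x=(1,\dots,1),\qquad a=(\xi_j),\qquad y=x-a,$$
$$p=x+\nu(Ux-x),\qquad b=(x-Ux)/h-a.$$
The map $U$ is an isometry, and $\sum_{k=0}^{2l}U^k=0$.

Let $(u,v)$ be $(y,a)$ or $(p,b)$. If real parts were not taken on the corresponding side, then $\langle v,u-U^ku\rangle\ge0$ for all $k$. The points $(U^ku,U^kv)$ then lie in the graph of the normal cone of $\operatorname{conv}\{U^ku\}$, a polytope containing $0$.

If real parts were taken, then $\langle v-U^kv,u-U^ku\rangle\ge0$ for all $k$. Averaging over $k$ gives $\langle v,u\rangle\ge0$. The points $(U^ku,U^kv)$ and $(0,0)$ then lie in the graph of some maximal monotone operator.

Call the operators obtained from $(y,a)$ and $(p,b)$, respectively, $E$ and $B$. Set $A=I-(I+E)^{-1}$. This operator is $1$-ism, and equals $\nabla\frac12\operatorname{dist}(\cdot,D)^2$ if $E$ is the normal cone of $D$. Thus $(A,B)\in X$ and $0\in\Omega$.

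Finally, $AU^kx=U^ka$ and $p+rb=x-ra$, so $T_rU^kx=U^kp$. Hence $x_n=U^nx$ satisfies (2), and $Ux\ne x$. $\square$

**Corollary 9.** *The class $X$ has a certificate for $h$ if and only if $h\le h_X$. For $r>r_X(\alpha)$, the conclusion of Theorem 8 holds. For $0<r<r_X(\alpha)$ and every problem in $X$, the sequence*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_{r_n}x_n+e_n$$
*converges weakly to a solution, provided that $r_n>0$ and*
$$\sum_n\big(|\alpha_n-\alpha|^2+|r_n-r|^2+\|e_n\|\big)<\infty.\tag{15}$$

*Proof.* The first two assertions follow from Theorems 7 and 8.

The resolvent identity gives $\|T_sx-T_rx\|\le|1-s/r|\|x-T_rx\|$ for $r,s>0$. Hence the sequence satisfies (11) with an additional error of norm at most $\eta_n\|d_n\|$, where $d_n=x_n-T_rx_n$ and $(\eta_n)\in\ell^2$. Discard finitely many terms so that $K\sum\eta_n^2\le1/4$, with $K$ from (12).

Apply (12) with all errors after the $n$th set to zero. By the Cauchy-Schwarz inequality, $D_n=(\sum_{j\le n}\|d_j\|^2)^{1/2}$ satisfies
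$$D_n\le\sqrt K\Big(\|x_0-z\|+\sum_j\|e_j\|\Big)+\frac{D_n}2.$$
Thus $(D_n)$ is bounded and the additional errors are summable. Theorem 7 applies. $\square$

## 4. The Critical Step Size

We first construct certificates. The multiplier $M_B$ places geometric weights on the positive odd and the negative even indices.

**Lemma 10.** *Let $0<\ell\le1/2$ and $j\in\{0,1\}$, and put*
$$\tau=\frac{\ell}{1-\ell^2},\qquad y=\tau+\varepsilon,\qquad\gamma=(1-\varepsilon)\ell-(1+j)\varepsilon.$$
*Suppose that $h\le2$ and*
$$h(1+y-j\varepsilon\tau)^2\le8y,\tag{16}$$
$$\frac{h\gamma^2}{\varepsilon(1-\ell^2)}\le4(2-h)(1+y)+4hj\varepsilon\tau.\tag{17}$$
*Then $h\le h_{\rm VI}$ if $j=0$, and $h\le h_{\rm MIN}$ if $j=1$.*

*Proof.* Let $q=(1-2\ell)/(1+2\ell)\in[0,1)$. Expansion in geometric series shows that
$$M_1=1-\frac{(1-q)\zeta}{1-q\zeta^2},\qquad M_2=\frac{1+q}2\Big(1-\frac{(1-q)\zeta^{-2}}{1-q\zeta^{-2}}\Big)$$
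are multipliers. For $\zeta\ne-1$, put $w=\tan(\theta/2)$ and $\Delta=\ell^2(1-w^2)^2+w^2$. Then
$$\Delta M_1=w^2(1-2\ell^2+2\ell^2w^2)-i\ell w(1+w^2),\qquad\Delta M_2=w^2+i\ell w(1-w^2).$$
Hence $W=\operatorname{Re}M_2=w^2/\Delta$ and
$$M_B=\frac{M_1+M_2}{2(1-\ell^2)}=W(1+\ell\tau w^2-i\tau w)$$
are multipliers. Let $M_A=(1-\varepsilon)W+\varepsilon M_B$ if $j=1$, and take the real part of this expression if $j=0$.

With $v=\varepsilon\ell\tau w^2$, we have
$$M_A=W(1+v-ij\varepsilon\tau w),\qquad\overline P=\frac{1-i\varepsilon w}{1+iw},\qquad\sigma=\frac{2w^2W(y+v)}{1+w^2},$$
$$(1+iw)(M_A-N)=Ww\big[-\tau\gamma w+i(1+y-j\varepsilon\tau+2v)\big].$$
Therefore (9) follows from
$$h\Big[\frac{\gamma^2v}{\varepsilon(1-\ell^2)}+(1+y-j\varepsilon\tau+2v)^2\Big]\le8(1+v)(y+v)\qquad(v\ge0).$$
Comparing the coefficients of $1$, $v$, and $v^2$ gives exactly (16), (17), and $h\le2$. Continuity covers $\zeta=-1$, and Corollary 9 finishes the proof. $\square$

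We now come to the main result.

**Theorem 11.** *For $3/2\le\alpha<2$,*
$$r_{\rm MIN}(\alpha)\ge r_{\rm VI}(\alpha)\ge\Big(\frac{24(2-\alpha)}{\alpha^4}\Big)^{1/3}.\tag{18}$$
*Moreover, for $X=\mathrm{VI}$ and $X=\mathrm{MIN}$,*
$$32\le\liminf_{\alpha\uparrow2}\frac{r_X(\alpha)^3}{2-\alpha}\le\limsup_{\alpha\uparrow2}\frac{r_X(\alpha)^3}{2-\alpha}\le\begin{cases}16(1+\sqrt2),&X=\mathrm{VI},\\48(1+\sqrt2),&X=\mathrm{MIN}.\end{cases}\tag{19}$$

*Proof.* Since MIN is a subclass of VI, we have $r_{\rm MIN}\ge r_{\rm VI}$. Note also that $r^3/(2-\alpha)=h^3/(\alpha^4\varepsilon)$.

*Step 1: the lower bounds.* Let $t=(3\varepsilon)^{1/3}\in(0,1]$. Apply Lemma 10 with $j=0$, $h=2t$, and $\ell=t/2$.

The function $y=2t/(4-t^2)+t^3/3$ is increasing and convex, with $y(1)=1$ and $y'(1)=19/9$. Hence
$$0\le1-y\le\min\{1-t/2,\tfrac{19}9(1-t)\}.$$
Treating $t\le1/2$ and $t\ge1/2$ separately, we get $(1-y)^2\le2(1-t)$. As $y\ge t/2$, it follows that $t(1-y)^2\le4y(1-t)$, which is (16).

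Next, $\gamma=t\Gamma$, where
$$0\le\Gamma=\frac12-\frac{t^2}3-\frac{t^3}6\le\min\Big\{\frac12,\frac76(1-t)\Big\}.$$
The left side of (17) is at most $8\Gamma^2\le\frac{14}3(1-t)$, and the right side is at least $8(1-t)$. This proves (18).

Now take $j=0$, $\ell=\varepsilon^{1/3}$, and $h=8s\ell$ with fixed $s\in(0,1)$. As $\varepsilon\to0$, the ratio of the left side to the right side tends to $s$ in both (16) and (17). Hence $\liminf h_{\rm VI}^3/\varepsilon\ge512$, which is the lower bound in (19).

*Step 2: a moment bound for every certificate.* Fix $c$ with $0<c<\limsup h_X^3/\varepsilon$. Along a sequence $\varepsilon\to0$, there are certificates for $h=(c\varepsilon)^{1/3}$. Eventually $h>h_0$, so Lemma 5 allows us to normalize $M_B(-1)=1$. By (10),
$$M_A(-1)\le8\varepsilon/h=O(h^2).\tag{20}$$
Write $M_B$ as in (4), choose an even integer $L\sim h^{-5/2}$, and put $\Lambda=(\sqrt2-1)/2$. We claim that
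$$\mu:=\sum_kc_k\min\{|k|,L\}\le\frac{1+o(1)}{\Lambda h}.\tag{21}$$

Let $\mathcal L(\varphi)$ be the mean over the circle of $2\varphi(\zeta)|1+\zeta^2+\dots+\zeta^{L-2}|^2$. This functional is positive. It sends $\zeta^k$ to $(L-|k|)_+$ for even $k$, and to $0$ for odd $k$. We apply it to the inequality $Q_h(\zeta,\xi(\zeta))\le0$, where
$$\xi(\zeta)=u-v\zeta,\qquad u=\frac{2-\sqrt2}4,\qquad v=\frac{\sqrt2}4.$$

Since $u=u^2+v^2$, the function $\xi-|\xi|^2$ contains only the powers $\zeta^{\pm1}$. Thus only the odd coefficients of $M_A$ contribute. By (5) and (20), their contribution is $O(Lh^2)=o(1/h)$.

In (8), $M_B$ is multiplied by
$$\chi=\overline P\Big(\frac{1-\zeta}h-\xi\Big)=\chi_{-1}\zeta^{-1}+\chi_0+\chi_1\zeta.$$
Here $\chi(1)=\Lambda$ and $\chi(-1)=O(h^2)$, so $\chi_0=\Lambda/2+O(h^2)$. Also, $\chi_{-1}-\chi_1=1/h+O(1)$.

We have $\mathcal L(\chi)=\chi_0L>0$. If $k$ is even or $|k|>L$, then
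$$\mathcal L\big((1-\zeta^k)\chi\big)=\chi_0\min\{|k|,L\}.$$
For odd $k$ with $|k|<L$, uniformly in $k$,
$$\begin{aligned}\mathcal L\big((1-\zeta^k)\chi\big)&=\chi_0|k|+\chi(-1)(L-|k|)-\operatorname{sgn}(k)(\chi_{-1}-\chi_1)\\&\ge\chi_0|k|-\frac{1+o(1)}h.\end{aligned}$$
By (5), $\sum_{k\text{ odd}}c_k\le1/2$. Summing gives $\chi_0\mu\le(1+o(1))/(2h)$, which proves (21).

*Step 3: a test near $\zeta=-1$.* Put $\phi=\Lambda h^2/8$. Since $L\phi\to\infty$, eventually
$$|M_B(-e^{i\phi})-1|\le\sum_kc_k\min\{|k|\phi,2\}\le\phi\mu=O(h).$$
By (7), at $\zeta=-e^{i\phi}$ we therefore have
$$N=\frac{i\phi}2+o(h^2),\qquad0\le\sigma\le2\varepsilon+\phi^2\mu+o(h^3).\tag{22}$$
Taking $\xi=(1+i)/2$ in (8) gives $\phi/4\le\sigma/h+\frac12\operatorname{Im}M_A+o(h^2)$. With (21), this becomes
$$\frac{\Lambda h^2}{64}\le\frac{2\varepsilon}h+\frac12\operatorname{Im}M_A(-e^{i\phi})+o(h^2).\tag{23}$$
For VI, $M_A$ is real, so $c\le128/\Lambda=256(1+\sqrt2)$.

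For MIN, (9) and (22) give $M_A(-e^{i\phi})=O(h^2)$. By (5) and (20),
$$|M_A(-e^{i\phi})-M_A(e^{i\phi})|\le8\varepsilon/h,\tag{24}$$
so also $M_A(e^{i\phi})=O(h^2)$.

At $\zeta=e^{i\phi}$, we have $0\le\sigma\le\phi|N|$. Then (9) gives $|M_A-N|^2\le O(h)|N||M_A|$, whence $N=M_A+o(h^2)$. Moreover, $\sigma\ge0$ implies $\operatorname{Im}N\le\phi|N|$. Thus $\operatorname{Im}M_A(e^{i\phi})\le o(h^2)$.

By (24), the right side of (23) is at most $6\varepsilon/h+o(h^2)$. Hence $c\le768(1+\sqrt2)$. Since $\alpha^4\to16$, both upper bounds in (19) follow. $\square$

The next theorem describes when over-relaxation permits the full range $\alpha r<2$. It also shows that the cube root is due to the structure of $B$.

**Theorem 12.** *Let $1<\alpha<2$.*

(i) *$r_{\rm VI}(\alpha)=2/\alpha$ if and only if $\alpha\le3/2$.*

(ii) *$r_{\rm GR}(\alpha)=2/\alpha$ if and only if $\alpha\le1+1/\sqrt2$. For all $\alpha\in(1,2)$,*
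$$\frac{32(2-\alpha)}{(8-3\alpha)^2}\le r_{\rm GR}(\alpha)\le\frac{33(2-\alpha)}{\alpha^2}.\tag{25}$$

(iii) *$r_{\rm MIN}(\alpha)=2/\alpha$ if $\alpha\le9/5$.*

*Proof.* By Corollary 9, $r_X=2/\alpha$ exactly when there is a certificate for $h=2$. Note that $h_0<2$.

(i) Put $\beta=\alpha-1$. For real $M_A$ and $h=2$, the last inequality in (9) reads $|M_A-\zeta N|^2\le0$, that is,
$$M_A=\nu(1+\beta\zeta)M_B.\tag{26}$$
This equality also gives $\sigma=(1-\cos\theta)M_A\ge0$.

If $\beta\le1/2$, take
$$M_B=(1+\beta\zeta^{-1})(1-\cos\theta),\qquad M_A=\nu|1+\beta\zeta|^2(1-\cos\theta).$$
Both vanish at $1$. The nonconstant coefficients of $M_B$ are $-1/2$, $\beta-1/2$, and $-\beta/2$. Those of $M_A$ are $-\nu(1-\beta)^2/2$ and $-\nu\beta/2$. So this pair is a certificate.

Conversely, at $\omega=e^{2\pi i/3}$, every multiplier takes its value in the sector $|\arg z|\le\pi/6$. Lemma 5 and (26) then force $\arg(1+\beta\omega)\le\pi/6$, which means $\beta\le1/2$.

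(ii) Let $0\le\gamma\le\min\{\lambda,(1-\lambda)/2\}$. Take $M_B=1-\cos\theta$ and $M_A=ZM_B$, where
$$Z=\frac{1+\cos\theta}2+\lambda\frac{1-\cos\theta}2-i\gamma\sin\theta.$$
Then
$$M_A=\lambda(1-\cos\theta)-i\gamma\sin\theta+\frac{1-\lambda}4(1-\cos2\theta)+\frac{i\gamma}2\sin2\theta$$
is a multiplier. We have
$$Z-\overline P=\frac{\varepsilon+\lambda}2(1-\cos\theta)+i(\nu-\gamma)\sin\theta,$$
so (9) holds provided that
$$h(\varepsilon+\lambda)^2\le8\varepsilon\lambda,\qquad h(\nu-\gamma)^2\le2\varepsilon.$$

The choice $\lambda=\gamma=1/4$ allows $h=32\varepsilon/(1+4\varepsilon)^2$. This is the lower bound in (25). The choice $\lambda=\varepsilon$, $\gamma=\nu-\sqrt\varepsilon=(1-\sqrt\varepsilon)^2/2$ allows $h=2$ whenever
$$\nu\le\varepsilon+\sqrt\varepsilon.\tag{27}$$
Condition (27) means $\sqrt\varepsilon\ge\sqrt2-1$, or $\alpha\le1+1/\sqrt2$.

Conversely, take any certificate for $h>h_0$. Put $\delta=\varepsilon/h$ and $Z=M_A/M_B$ for $\zeta\ne1$. By (4),
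$$|\operatorname{Im}M_A(i)|\le\tfrac12M_A(-1),\qquad M_B(i)\ge\tfrac12M_B(-1),$$
so $|\operatorname{Im}Z(i)|\le Z(-1)$. At $\zeta=i$, (9) reads $|Z-(1-\nu)+i\nu|^2\le4\delta\operatorname{Re}Z$. Maximizing over $\operatorname{Re}Z$ gives $(\operatorname{Im}Z+\nu)^2\le4\delta(1-\nu)+4\delta^2$. Hence
$$\nu\le Z(-1)+2\sqrt{\delta(1-\nu)+\delta^2}.$$

If $h=2$, (10) forces $Z(-1)=\varepsilon$, and we recover (27). In general, (10) gives $Z(-1)\le8\delta$. Thus $1/2\le8\delta+\sqrt{2\delta+4\delta^2}$, which implies $\delta>1/33$. Since also $h_0\le8\varepsilon$, we conclude that $h_{\rm GR}\le33\varepsilon$.

(iii) By (ii), it suffices to treat $1/9\le\varepsilon\le1/5$. Use Lemma 10 with $j=1$, $h=2$, and $\ell=0.41$.

Condition (17) becomes $|(1/\varepsilon-1)\ell-2|\le2\sqrt\ell$. Its left side is at most $1.28<2\sqrt{0.41}$.

Condition (16) becomes $(1+y-\varepsilon\tau)^2-4y\le0$. The left side is convex in $\varepsilon$. It is less than $2.401-2.415$ at $\varepsilon=1/9$, and less than $2.55-2.77$ at $\varepsilon=1/5$. $\square$

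**Remark 13.** Without any additional structure, the bound in (3) cannot be increased. On $\mathscr H=\mathbb C$, let $A$ and $B$ be multiplication by $is/(1+is)$ and $i(2/r-1)s$, with $s$ real. Then $I-T_r$ is multiplication by a number $\delta$ with $\operatorname{Re}(1/\delta)\to1-r/4$ as $s\to0$. If $r>2(2-\alpha)$, then $|1-\alpha\delta|>1$ for small $s\ne0$.

## 5. Application

We return to a general $\kappa>0$. Let $C\subset\mathscr H$ be nonempty, closed, and convex, with projection $P_C$. The variational inequality
$$x^*\in C,\qquad\langle Ax^*,x-x^*\rangle\ge0\quad(x\in C)\tag{28}$$
is problem (1) with $B$ the normal cone of $C$. Corollary 9, (18), and Theorem 12(i) give the following.

**Corollary 14.** *Let $A$ be $\kappa$-ism, and let (28) have a solution. Suppose that*

(C1) *$1<\alpha<2$ and $0<\alpha r<2\kappa$;*

(C2) *$\alpha^4r^3<24(2-\alpha)\kappa^3$, which follows from (C1) when $\alpha\le3/2$;*

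(C3) *$r_n>0$ and (15) holds.*

*Then the sequence*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(x_n-r_nAx_n)+e_n$$
*converges weakly to a solution of (28).*

For example, when $r=\kappa/10$, condition (3) requires $\alpha<1.95$, whereas (C2) allows $\alpha=1.999$.

Next, consider the minimization of $F=f+g$. Here $f$ is convex with a $(1/\kappa)$-Lipschitz gradient, and $g$ is proper, convex, and lower semicontinuous. By the Baillon-Haddad theorem [14], $\nabla f$ is $\kappa$-ism. Iteration (2) becomes
$$p_n=\operatorname{prox}_{rg}(x_n-r\nabla f(x_n)),\qquad x_{n+1}=x_n+\alpha(p_n-x_n).\tag{29}$$
When $g$ is the indicator function of $C$, this is the relaxed gradient projection algorithm.

**Corollary 15.** *Let $z$ minimize $F$. Assume (C1), and assume either $\alpha\le9/5$ or (C2). Then the sequences in (29) converge weakly to a minimizer, and*
$$\sum_{n\ge0}\big(F(p_n)-F(z)\big)\le K\|x_0-z\|^2,$$
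*where $K$ depends only on $\alpha$, $r$, and $\kappa$.*

*Proof.* By Theorems 11 and 12, $r<r_{\rm MIN}(\alpha)$, so Theorem 7 applies. With $d_n=x_n-p_n$, convexity and the descent lemma give
$$F(p_n)-F(z)\le\frac1r\langle d_n,p_n-z\rangle+\frac1{2\kappa}\|d_n\|^2.$$
The identity in (13) gives
$$2\alpha\langle d_n,p_n-z\rangle\le\|x_n-z\|^2-\|x_{n+1}-z\|^2.$$
Sum these inequalities and use (12). $\square$

Finally, (19) and Theorem 8 show that the relaxation range for quadratic functions in [5] is never valid for all smooth convex functions.

**Corollary 16.** *Fix $r>0$. For every $\alpha<2$ sufficiently close to $2$, there are polytopes $C,D$ containing the origin of a Euclidean space such that the relaxed gradient projection algorithm for*
$$\min_{x\in C}\ \frac1{2\kappa}\operatorname{dist}(x,D)^2$$
*has a nonconstant periodic orbit. If $r/\kappa$ is sufficiently small, this holds whenever $0<2-\alpha\le(r/\kappa)^3/116$.*

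**Remark 17.** Corollary 9 characterizes $r_X(\alpha)$ for every $\alpha\in(1,2)$, but we have a closed formula only on the intervals in Theorem 12. We have not determined whether the ratios in (19) converge, how far the endpoint $9/5$ can be increased, or what happens at $r=r_X(\alpha)$ when $r_X(\alpha)<2\kappa/\alpha$.
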